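\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Edge Cycles of AdaBoost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When the weights of AdaBoost cycle, its edges run through a periodic list of numbers. We determine which lists occur. A list of $k$ numbers is the edge cycle of Optimal AdaBoost, without ties, on some finite data set and from some initial weights if and only if it passes two tests: a linear program in $2^k$ unknowns is feasible, and one multiplicative relation with rational exponents holds. Neither test involves the size of the data set or the period of the weights. The proof closes a finite run of the algorithm into a periodic orbit with exactly the same edges. It follows that every real number in $(0,1)$ belongs to a $2$-cycle, whereas the fixed edges are algebraic numbers indexed by the fractions in $(0,\frac12)$. Of all the cycles of the Farey map, only the golden fixed point can be optimal. Finally, every list that passes the linear test is followed to any accuracy by a run that starts from uniform weights and returns to them exactly.
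\end{abstract}

\section{Introduction}

AdaBoost \cite{adaboost} builds a classifier by choosing one weak hypothesis after another and reweighting the data after each choice. The quality of a choice is its \emph{edge}. The edges alone determine the coefficients of the classifier and its exponential loss, and in a cycle they also determine its limiting margin \cite{rudin}.

Rudin, Daubechies, and Schapire \cite{rudin} discovered that the weights can converge to a cycle. Their first example has the fixed edge $\frac{\sqrt5-1}{2}$, and they extended it to the matrices in which each hypothesis makes one mistake. They also derived a product equation that each point in the support of a cycle must obey. The same authors later showed that when all edges of a cycle agree, all of these points are misclassified equally often. They showed as well that a \emph{non-optimal} weak learner can hold the edges in any short interval \cite[Sec.\ 7]{rudin2007}. Belanich and Ortiz \cite{ortiz} studied Optimal AdaBoost under a no-ties condition. In 2026 Wang \cite{wang} answered the question of \cite{cycle} by giving a data set on which it does not converge to a cycle.

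Our starting point is the paper of Snedeker \cite{snedeker}, which treats the cycle of \emph{edges} as an object in its own right. It shows that the edges can follow the inverse branches of the Farey map when no point is misclassified twice in a row. It also suggests that this mechanism, whose cycles consist of quadratic irrationals, lies behind most cycling. This raises an inverse problem, which we have not found posed elsewhere: \emph{which lists of numbers are edge cycles at all?} The work above provides examples and a necessary equation, but no criterion.

In this paper we solve the problem for cycles of Optimal AdaBoost without ties, and also for AdaBoost with an unrestricted weak learner. The difficulty is that a short edge cycle may come from a very long weight cycle on a very large data set. Every point must regain its weight exactly, and at every iteration the chosen hypothesis must beat all others in the cycle.

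We begin with Farey cycles and fixed edges, where direct arguments are available. We then introduce the two tests and give the classification in Theorem~\ref{thm:main}, our main result. Corollary~\ref{cor:two} works it out for $2$-cycles. The last result, Theorem~\ref{thm:uniform}, approximates all of these cycles by exactly periodic runs from the usual uniform weights.

\section{Preliminaries}

We use the notation of \cite{snedeker}. On a data set with $n$ points, a hypothesis is recorded by its \textbf{mistake dichotomy} $\eta\in\{\pm1\}^n$, which has $\eta_i=-1$ when point $i$ is misclassified. Every finite set of sign vectors arises from some data set and hypothesis class.

\begin{definition}[run]
A \textbf{run} is a sequence of probability vectors $\vec w_t$ and dichotomies $\eta_t$ whose \textbf{edges} $r_t=\vec w_t\cdot\eta_t$ lie in $(0,1)$ and which obeys the weight update of \cite{rudin},
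\[
w_{i,t+1}=\frac{w_{i,t}}{1+\eta_{i,t}r_t}.
\]
In \textbf{Optimal AdaBoost}, $\eta_t$ maximizes $\vec w_t\cdot\eta$ over the hypothesis class. A run has the \textbf{periodic learning condition} $\nabla$ of \cite{snedeker} if no point is misclassified at two consecutive iterations.
\end{definition}

Put $\alpha(r)=\frac12\log\frac{1+r}{1-r}$. For $x=\pm1$ we have
\begin{equation}\label{eq:id}
\frac1{1+xr}=1-\frac{r(x-r)}{1-r^2},\qquad
\frac{x}{1+xr}=\frac{x-r}{1-r^2},
\end{equation}
\begin{equation}\label{eq:log}
\log(1+xr)=x\alpha(r)+\tfrac12\log(1-r^2).
\end{equation}
Suppose we update a probability vector using an arbitrary number $r\in(0,1)$ in place of the edge. By Eqn.~\ref{eq:id}, \emph{the result sums to $1$ if and only if $r$ is the true edge}. The same equation gives $\vec w_{t+1}\cdot\eta_t=0$ in every run.

\begin{definition}[edge cycle]
A \textbf{cycle} is a run in which $(\vec w_t,\eta_t)$ is periodic. We delete its points of weight zero. The cycle is \textbf{optimal} if $\vec w_t\cdot\eta_s\le r_t$ for all $s,t$. An optimal cycle is \textbf{tie-free} if equality occurs only when $\eta_s=\eta_t$.

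We extend a list $r=(r_0,\dots,r_{k-1})\in(0,1)^k$ to all integer indices by $r_{t+k}=r_t$. It is an \textbf{edge cycle} if this extension is the edge sequence of a cycle, and a \textbf{tie-free edge cycle} if that cycle can be taken tie-free. The period of the weights may be any multiple of $k$.
\end{definition}

\begin{remark}
A tie-free cycle is a periodic orbit of Optimal AdaBoost on the class $\{\eta_s\}$, under any rule for ties. The definition also covers limit cycles. Suppose the weights of a run converge to a periodic sequence, with edges bounded away from $0$ and $1$. Passing to a subsequence of periods in which the same dichotomies are chosen shows that the limit is a cycle. For Optimal AdaBoost this cycle is optimal. It is tie-free if all dichotomies that differ from the chosen one on the surviving points eventually trail it by a fixed amount, a condition of the kind used in \cite{ortiz}.
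\end{remark}

Over finitely many iterations, points with the same record of mistakes can be merged. A finite run is therefore a distribution on a cube, as in the truth tables of \cite{truth}. We write $\ip{P}{f}=\sum_xP(x)f(x)$.

\begin{definition}[model]
Let $\rho=(\rho_0,\dots,\rho_{T-1})\in(0,1)^T$. For $x\in\{\pm1\}^T$ and $0\le t\le T$ put
\[
D_t(x)=\prod_{s<t}\frac1{1+x_s\rho_s}.
\]
A \textbf{model} of $\rho$ is a function $P\ge0$ on $\{\pm1\}^T$ with $\ip{P}{D_t}=1$ for $0\le t\le T$. Its \textbf{edge table} is
\[
e_s(t)=\ip{P}{D_tx_s}\qquad(0\le s<T,\ 0\le t\le T).
\]
Models on other intervals of iterations are defined by translation.
\end{definition}

Thus a model is a run with weights $P_t=PD_t$ and dichotomies $x\mapsto x_t$. The number $e_s(t)$ is the edge that hypothesis $s$ has at iteration $t$. In particular $e_t(t)=\rho_t$ and $e_t(t+1)=0$.

\begin{proposition}\label{prop:models}
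Models have the following properties.
\begin{enumerate}
\item[(i)] The models of $\rho$ form a convex set, on which the edge table is affine. Any interval of iterations of a run gives a model with $e_s(t)=\vec w_t\cdot\eta_s$. In particular, models restrict to subintervals.
\item[(ii)] Let $P'$ be a model on the iterations $0\le t<j$ and $P''$ a model on $j\le t<T$, with tables $e',e''$. Then $P'\otimes P''$ is a model of the concatenated list, and
\[
e_s(t)=e'_s(\min\{t,j\})\ \text{ for }s<j,\qquad
e_s(t)=e''_s(\max\{t,j\})\ \text{ for }s\ge j.
\]
\item[(iii)] The functions $D_0,\dots,D_T$ are linearly independent, and every $\rho$ has a strictly positive model. Given a positive model $P$, every $(\tilde\rho,v)$ near $(\rho,\one)$ admits a positive $\tilde P$ near $P$ with $\ip{\tilde P}{\tilde D_t}=v_t$ for all $t$. Here $\tilde D_t$ is formed from $\tilde\rho$.
\end{enumerate}
\end{proposition}

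\begin{proof}
For (i), the defining equations are linear, and merging points changes no edge. For (ii), the weights at iteration $t$ are $P'_t\otimes P''_j$ if $t\le j$, and $P'_j\otimes P''_t$ if $t\ge j$. For (iii), the function $D_{t+1}$ depends on $x_t$ while its predecessors do not. The function $\prod_t\frac{1+x_t\rho_t}{2}$ is a positive model. The last claim holds because a linear system of full row rank has solutions that vary continuously with its coefficients.
\end{proof}

The product in (ii) is the one that Wang \cite{wang} uses to combine two data sets.

\section{A first look at edge cycles}

The inverse branches of the Farey map are $L(r)=\frac r{1+r}$ and $R(r)=\frac1{1+r}$. A \textbf{Farey cycle} is a periodic sequence in $(0,1)$ with $r_{t+1}\in\{L(r_t),R(r_t)\}$. The mechanism of \cite{snedeker} makes each of these an edge cycle on three points. Indeed, take the weights $(\frac12,\frac r2,\frac{1-r}2)$ and misclassify the third point. The edge is $r$, and the new weights are $(\frac{R(r)}2,\frac{L(r)}2,\frac12)$. Since $L+R=1$, misclassifying the first or the second point repeats the situation with edge $L(r)$ or $R(r)$. Optimality removes all but one of these cycles.

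\begin{proposition}\label{prop:farey}
If the edges of Optimal AdaBoost converge to a Farey cycle, with or without ties, then that cycle is the fixed point $\frac{\sqrt5-1}2$.
\end{proposition}

\begin{proof}
At iteration $t$ every hypothesis has error at least $\frac{1-r_t}2$, and the update divides no weight by more than $1+r_t$. Hence $1-r_{t+1}\ge\frac{1-r_t}{1+r_t}$, that is, $r_{t+1}\le\frac{2r_t}{1+r_t}$. This inequality passes to the limit, where it allows the branch $R$ only if $r_t\ge\frac12$. But $L(r)<\min\{r,\frac12\}$. After one use of $L$ the sequence would therefore decrease forever. So only $R$ is used, and its only periodic point in $(0,1)$ is its fixed point.
\end{proof}

The golden edge belongs instead to a different family. For a fraction $0<\frac pq<\frac12$, let $r_{p/q}$ be the root in $(0,1)$ of
\begin{equation}\label{eq:fixed}
(1+r)^{q-p}(1-r)^p=1.
\end{equation}
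There is exactly one such root, since the logarithm of the left side is strictly concave, vanishes with positive slope at $0$, and tends to $-\infty$ at $1$. That a \emph{cycle} with equal edges satisfies such an equation is the observation of \cite{rudin2007} mentioned above. The next theorem drops the assumption of cycling and adds the converse.

\begin{theorem}[\hyperlink{pf:fixed}{Proof}]\label{thm:fixed}
If the edges of any run converge to $r\in(0,1)$, then $r=r_{p/q}$ for some fraction. Conversely, each $r_{p/q}$ is the limit of the edges of Optimal AdaBoost on a finite data set with uniform initial weights. All these numbers are irrational, and $r_{1/3}=\frac{\sqrt5-1}2$ is the only quadratic one.
\end{theorem}

\begin{example}\label{ex:nabla}
Each $r=r_{p/q}$ also occurs under $\nabla$. By Eqn.~\ref{eq:fixed} there is $\nu>1$ with $1+r=\nu^p$ and $1-r=\nu^{p-q}$. Give $q$ points weights proportional to $1,\nu,\dots,\nu^{q-1}$, and allow all dichotomies with exactly $p$ mistakes. The unique best one misclassifies the $p$ lightest points. Updating with $r$ subtracts $p$ from each exponent modulo $q$. This permutes the weights, so $r$ is the true edge and we have a tie-free cycle. The misclassified points become the $p$ heaviest, which gives $\nabla$ because $2p<q$.
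\end{example}

\section{How a finite run closes into a cycle}

We now turn to lists of any length. By rotating a list, we may assume that it starts at a smallest entry. The first test concerns one pass through it.

\begin{definition}[excursion]
A list $r\in(0,1)^k$ with $r_0=\min_jr_j$ is an \textbf{excursion} if it has a model with
\begin{equation}\label{eq:exc}
e_s(t)<r_t\qquad\text{for all }0\le s<k,\ 0\le t\le k,\ s\ne t.
\end{equation}
\end{definition}

Recall that $r_k=r_0$. The definition says that Optimal AdaBoost can use $k$ hypotheses once each, without ties and with edges $r_0,\dots,r_{k-1}$, and leave all of them with edge below $r_0$. This is a finite system of linear equations and inequalities in the $2^k$ numbers $P(x)$. The weights are not required to return, even approximately. By mixing in a little of a positive model, we can always take $P$ positive.

The second test is arithmetic. For $m\in\mathbb R^k$ put
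\[
G(r,m)=\sum_{j<k}\Bigl(m_j\alpha(r_j)+\tfrac12\log(1-r_j^2)\Bigr).
\]

\begin{definition}[balance]
Let $0<\beta\le1$. The list $r$ is \textbf{balanced below $\beta$} if there are \emph{rational} numbers $m_j\in(-1,\beta)$ with $G(r,m)=0$, that is,
\[
\prod_{j<k}(1+r_j)^{1+m_j}(1-r_j)^{1-m_j}=1.
\]
\end{definition}

\begin{theorem}[\hyperlink{pf:main}{Proof}]\label{thm:main}
Let $r\in(0,1)^k$ with $r_0=\min_jr_j$.
\begin{enumerate}
\item[(a)] The list $r$ is an edge cycle if and only if it is balanced below $1$.
\item[(b)] The list $r$ is a tie-free edge cycle of Optimal AdaBoost if and only if it is an excursion and is balanced below $r_0$.
\end{enumerate}
The cycle in (b) can be chosen to violate $\nabla$. If every $r_j$ is rational, it can also be chosen with $\vec w_0$ uniform.
\end{theorem}

Necessity in (a) is an average of the product equations of \cite{rudin}. Most of the work lies in sufficiency, which rests on two lemmas. The first says that an excursion can be repeated any number of times with a gap that does not shrink.

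\begin{lemma}[\hyperlink{pf:repeat}{Proof}]\label{lem:repeat}
For each excursion $r$ there are $c,\delta_0>0$ with the following property. Let $I$ be any finite interval of integers, and let $|\rho_t-r_t|\le\delta_0$ for $t\in I$. Then $(\rho_t)_{t\in I}$ has a positive model with $e_s(t)\le\rho_t-c$ for all distinct $s,t\in I$.
\end{lemma}

The second lemma brings each point back to its starting weight.

\begin{definition}[loop]
Fix $r\in(0,1)^k$. A \textbf{loop} of period $Nk$ is a pair of $Nk$-periodic sequences $\omega_t\in\{\pm1\}$ and $u_t>0$ with $u_{t+1}=u_t/(1+\omega_tr_t)$. For a finite family $\mathcal F$ of loops of period $Nk$, we write $\sum_{\mathcal F}$ for the sum over its members. The \textbf{mass vector} of the family is the vector $M\in\mathbb R^k$ with
\[
M_j=\sum_{\mathcal F}\sum_{b=0}^{N-1}u_{j+bk}.
\]
\end{definition}

\begin{lemma}[\hyperlink{pf:close}{Proof}]\label{lem:close}
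Let $r$ be balanced below $\beta$ with exponents $m$. There are $\gamma,C>0$, depending only on $r,m,\beta$, with the following property. Let $\ell$ be even, and let $P>0$ on $\{\pm1\}^{\ell k}$ satisfy $\ip{P}{D_0}=\ip{P}{D_{\ell k}}=1$. For every sufficiently large even $N$ such that all $N(1-m_j)/2$ are integers, there is a finite family $\mathcal F$ of loops of period $Nk$ with
\begin{enumerate}
\item[(i)] $\sum_{\mathcal F}u_t=\ip{P}{D_t}$ and $\sum_{\mathcal F}u_t\omega_s=\ip{P}{D_tx_s}$ for $0\le s,t<\ell k$;
\item[(ii)] $\sum_{\mathcal F}u_t\omega_s\le(\beta-\gamma)\ip{P}{D_t}$ for $0\le t<\ell k\le s<Nk$;
\item[(iii)] $\sum_{\ell k\le t<Nk}\sum_{\mathcal F}u_t\le C$.
\end{enumerate}
\end{lemma}

The family $\mathcal F$ is not itself a run, since its total weight collapses during the return trip. We obtain a run by superposing all of its shifts by multiples of $k$, as in the Krylov--Bogolyubov construction of invariant measures. The repeated excursions then carry weight $\ell$ at every iteration, while the return trips carry bounded weight. A further bounded amount of weight makes the edges exact. For large $\ell$ these bounded terms cannot spoil optimality.

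\begin{remark}
In \cite[App.\ B]{snedeker}, the condition $\nabla$ is inferred from the appearance of the golden edge in experiments. Theorem~\ref{thm:main} shows that the edges alone do not imply $\nabla$, for this or any other tie-free edge cycle.
\end{remark}

For an excursion, the balance equation always has a suitable \emph{real} solution. Only rationality is at issue.

\begin{proposition}\label{prop:mu}
If $r$ is an excursion, then the number $\mu$ defined by $G(r,\mu\one)=0$ lies in $(0,r_0)$.
\end{proposition}

\begin{proof}
The function $G$ increases in each $m_j$, and $G(r,0)<0$. Let $P$ be a positive model satisfying Eqn.~\ref{eq:exc}. Since $D_k$ is not constant, Jensen's inequality and Eqn.~\ref{eq:log} give
\[
0=\log\ip{P}{D_k}>\ip{P}{\log D_k}=-G\bigl(r,(e_j(0))_j\bigr)\ge-G(r,r_0\one).\qedhere
\]
\end{proof}

The number $\mu$ is the margin of a cycle as computed in \cite{rudin}. For $k=1$ it is the function of R\"atsch and Warmuth \cite{ratsch}. Every list of length $1$ is an excursion, so in that case Theorem~\ref{thm:main} recovers the numbers $r_{p/q}$, with $\mu=1-\frac{2p}q$. At length $2$ the picture is already very different.

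\begin{corollary}\label{cor:two}
Let $0<a\le b<1$. Then $(a,b)$ is a tie-free edge cycle if and only if it is balanced below $a$ and
\begin{equation}\label{eq:two}
b-a<a(1-b)\min\Bigl\{1,\frac{a(1+b)}b\Bigr\}.
\end{equation}
For each $a$, these $b$ form a countable dense subset of the solutions $b\ge a$ of Eqn.~\ref{eq:two}. In particular, every real number in $(0,1)$ belongs to a tie-free edge cycle of least period $2$.
\end{corollary}

\begin{proof}
A model of $(a,b)$ is determined by $P_1$, which may be any distribution giving $x_0$ mean $0$ and $x_1$ mean $b$. So $P_1(x)=\frac14(1+bx_1-\kappa x_0x_1)$ with $|\kappa|\le1-b$. We have $e_0(1)=e_1(2)=0$ and
\[
e_1(0)=\ip{P_1}{(1+ax_0)x_1}=b-a\kappa,\qquad
e_0(2)=\frac{\ip{P_1}{(1-bx_1)x_0}}{1-b^2}=\frac{b\kappa}{1-b^2}.
\]
Both are less than $a$ exactly when $\frac{b-a}a<\kappa<\frac{a(1-b^2)}b$. Such a $\kappa\le1-b$ exists exactly when Eqn.~\ref{eq:two} holds. Theorem~\ref{thm:main} now gives the first claim.

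For $m_1<a\le b$ we have $\partial G/\partial b=(m_1-b)/(1-b^2)<0$. Hence each rational $m$ gives at most one $b$. Next, let $b>a$ satisfy Eqn.~\ref{eq:two}, as all $b$ slightly larger than $a$ do. Take $\mu$ from Proposition~\ref{prop:mu}. By the implicit function theorem, each rational $\mu'$ near $\mu$ gives a $b'$ near $b$ with $G((a,b'),\mu'\one)=0$.
\end{proof}

\begin{example}
The exponents $m=(\frac13,\frac13)$ give the curve
\[
(1+a)^2(1-a)\,(1+b)^2(1-b)=1,
\]
which passes through $a=b=\frac{\sqrt5-1}2$. All its points near this one are tie-free edge cycles, so the golden edge lies on a continuous family of $2$-cycles. At $a=\frac12$ the curve has $b>\frac23$. That pair is balanced below $a$ but fails Eqn.~\ref{eq:two}. On the other hand, the list $(\frac12)$ is an excursion that is not balanced. So neither test implies the other.
\end{example}

\section{Exact cycling from uniform weights}

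There are only countably many finite sign matrices. Hence tie-free runs from uniform weights cannot reach all the cycles of Corollary~\ref{cor:two}. Moreover, all weights and edges in such a run are rational, so it never lands on a cycle with an irrational edge. Nevertheless, exactly periodic runs from uniform weights exist, and they approximate every tie-free edge cycle.

\begin{theorem}[\hyperlink{pf:uniform}{Proof}]\label{thm:uniform}
Let $r$ be an excursion and let $\delta>0$. There are a finite data set and a finite hypothesis class on which Optimal AdaBoost, started from uniform weights, never meets a tie, returns exactly to uniform weights, and has edges $\rho_t$ with $|\rho_t-r_t|<\delta$ for all $t\ge0$.
\end{theorem}

No balance is assumed here, and the period of $\rho$ may be much larger than $k$. The case $k=1$ carries the bounded-edges construction of \cite{rudin2007} over to the optimal weak learner.

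In view of Theorem~\ref{thm:main}, the task is to find a balanced list of \emph{rational} edges near $r$. For rational edges, balance is one equation for each prime. We satisfy the equations at all odd primes by drawing the edges from a stationary Markov chain on their denominators. The equation at $2$ is then a single real equation, which we solve by combining two lists whose errors have opposite signs.

\section{Discussion}

Two separate constraints govern edge cycles. Optimality imposes inequalities, and all of them can be checked on one pass that starts from the smallest edge. Finiteness of the data set imposes balance, which confines the $k$-cycles to countably many hypersurfaces. Once both tests are passed there is no further obstruction. Farey cycles are a small part of the answer, and only one of them is optimal.

Our results have definite limits. The data sets and hypothesis classes are built for the purpose, and we do not optimize their size. Apart from Theorem~\ref{thm:fixed}, we do not claim that the cycles attract other initial weights. We have not classified optimal cycles with ties. Finally, Example~\ref{ex:nabla} shows that $\nabla$ excludes no fixed edge, but we do not know which longer tie-free edge cycles it allows. Products of models destroy $\nabla$, so that question needs another way of joining runs.

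\appendix
\section{Proofs of the main results}

\hypertarget{pf:fixed}{}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fixed}}]
\emph{Necessity.} Suppose $r_t\to r\in(0,1)$. By compactness and a diagonal argument, some sequence of time shifts of the run converges to a run with constant edge $r$. Call its initial weights $v_i\ge0$. Put $\lambda=\frac{1+r}{1-r}$ and write $1+r=\lambda^\theta$, so that $0<\theta<\frac12$. Let $n_i(t)$ count the mistakes on point $i$ before iteration $t$. The weights at iteration $t$ sum to $1$, so
\[
\sum_{i=1}^nv_i\lambda^{n_i(t)-\lfloor t\theta\rfloor}=\lambda^{t\theta-\lfloor t\theta\rfloor}.
\]
The $i$-th term lies in $K_i=(\{0\}\cup v_i\lambda^{\mathbb Z})\cap[0,\lambda]$, which is countable and compact. Hence the right side always lies in the countable compact set $K_1+\dots+K_n$. If $\theta$ were irrational, these values would be dense in $[1,\lambda]$, which is impossible. So $\theta=\frac pq$, and this is Eqn.~\ref{eq:fixed}.

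\emph{Convergence from uniform weights.} The following example is that of \cite{rudin} when $p=1$. The data points are the $p$-element subsets $S$ of a set of $q$ hypotheses, and hypothesis $j$ misclassifies $S$ exactly when $j\in S$. The weight of $S$ is always proportional to a product $\prod_{j\in S}\zeta_j$, and initially every $\zeta_j$ is $1$.

Let $\sigma_i$ be the $i$-th elementary symmetric polynomial, with $\sigma_{-1}=0$. The errors of hypotheses $j$ and $l$ differ by a positive multiple of $\zeta_j-\zeta_l$, and the average error is $\frac pq<\frac12$. So the algorithm selects a smallest $\zeta_j$, with edge in $(0,1)$. The update brings the error of $j$ to $\frac12$. It therefore replaces $\zeta_j$ by the value of $\Phi=\sigma_p/\sigma_{p-1}$ at the other $q-1$ parameters.

The function $\Phi$ is homogeneous of degree $1$. Each partial derivative has the sign of $\sigma_{p-1}^2-\sigma_p\sigma_{p-2}$ in the remaining $q-2$ variables, which is positive by Newton's inequalities. Define
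\[
z_0=\dots=z_{q-1}=1,\qquad z_{t+q}=\Phi(z_{t+1},\dots,z_{t+q-1}).
\]
Since $z_q=\frac{q-p}p>1$, induction shows that this sequence increases strictly from $z_{q-1}$ on. So, however the initial ties are broken, the hypotheses are used in a cyclic order, and the parameters at iteration $t$ are $z_t,\dots,z_{t+q-1}$.

By the intermediate value theorem there is $\nu>1$ with $\Phi(\nu^{1-q},\dots,\nu^{-1})=1$. Put $y_t=\log(z_t\nu^{-t})$. Then $y_{t+q}=\Psi(y_{t+1},\dots,y_{t+q-1})$, where $\Psi(0)=0$ and the partial derivatives of $\Psi$ are positive and sum to $1$. By the mean value theorem, $y_{t+q}$ is a convex combination of the preceding $q-1$ terms. Thus $(y_t)$ is bounded, and by compactness all coefficients of these combinations exceed some $\kappa>0$. The maximum and minimum of $q-1$ consecutive terms are monotone in $t\ge1$. Their limits $\overline y\ge\underline y$ satisfy $\overline y\le\overline y-\kappa(\overline y-\underline y)$, so $y_t$ converges.

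It follows that the weights converge to a positive cycle of period $q$, and that $\frac{1+r_t}{1-r_t}=z_{t+q}/z_t\to\nu^q$. Each point is misclassified $p$ times per period and regains its weight. Hence the limiting edge satisfies Eqn.~\ref{eq:fixed}.

\emph{Degree.} By Eqn.~\ref{eq:fixed}, $r=r_{p/q}$ is an algebraic integer and $1\pm r$ are units. In particular $r$ is irrational. If its minimal polynomial $f$ is quadratic, then $f(1),f(-1)\in\{\pm1\}$. So $f$ is $x^2-2$ or $x^2\pm x-1$, and only $x^2+x-1$ has a root in $(0,1)$.
\end{proof}

\hypertarget{pf:repeat}{}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:repeat}}]
Let $P$ be a positive model satisfying Eqn.~\ref{eq:exc}. We first show that the doubled list $(r,r)$ is an excursion. Consider the inequalities
\begin{equation}\label{eq:double}
e_s(t)<r_t\qquad(0\le s<2k,\ 0\le t\le2k,\ s\ne t).
\end{equation}
By Proposition~\ref{prop:models}(ii) and the minimality of $r_0$, the model $P\otimes P$ satisfies all of them except possibly those with $s=k$ and $t<k$. For those it has $e_k(t)=r_0$.

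By linear independence there is a function $f$ on $\{\pm1\}^k$ with $\ip{f}{D_t}=1$ for $t<k$ and $\ip{f}{D_k}=0$. Put
\[
Q(x,y)=P(x)P(y)-\epsilon f(x)P(y)(y_0-r_0).
\]
The second term contributes nothing to $\ip{Q}{D_t}$. For $t\le k$ this is because $\ip{P}{y_0-r_0}=0$, and for $t\ge k$ it is because $\ip{f}{D_k}=0$. So $Q$ is a positive model for small $\epsilon>0$. For $t<k$ it has
\[
e_k(t)=r_0-\epsilon\ip{P}{(y_0-r_0)y_0}=r_0-\epsilon(1-r_0^2)<r_t.
\]
Fix $\epsilon$ so small that the other inequalities persist. Then $Q$ satisfies all of Eqn.~\ref{eq:double} with some gap $4c>0$.

Now cover $I$ by consecutive blocks of length $2k$ starting at even multiples of $k$, and take the product of one copy of $Q$ for each block. By Proposition~\ref{prop:models}(ii), $e_s(t)$ is constant in $t$ before and after the block containing $s$. After that block it is at most $r_0-4c$. Before that block it is also at most $r_0-4c$, unless $s$ begins the block, in which case it is $r_0$. Hence for $s\ne t$ we always have $e_s(t)\le r_t$, and we have $e_s(t)\le r_t-4c$ unless $s$ is an even multiple of $k$.

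Do the same with blocks starting at odd multiples of $k$. Restrict both products to $I$ and average them. No $s$ is exceptional for both, so the average has $e_s(t)\le r_t-2c$ for all $s\ne t$.

Finally, extend $\rho$ by $r$ outside $I$. By Proposition~\ref{prop:models}(iii), there is a $\delta_0\le c/2$, depending only on $Q$ and $r$, such that each copy of $Q$ can be replaced by a positive model of the corresponding $2k$ entries of $\rho$ with a table that differs by at most $c/2$. Every entry in the table of a product is an entry in the table of a single factor, so these errors do not accumulate. We obtain $e_s(t)\le r_t-\frac32c\le\rho_t-c$.
\end{proof}

\hypertarget{pf:close}{}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:close}}]
Choose $\gamma>0$ with $[m_j-3\gamma,m_j+3\gamma]\subset[-1,\beta]$ for all $j$. Write $N=\ell+2F$, and assume $F\ge2\ell/\gamma$. We extend each word $x\in\{\pm1\}^{\ell k}$ to a random word $\omega$ of length $Nk$. Put
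\[
S_j=\sum_{b<\ell}x_{j+bk},\qquad \xi_j=\frac{m_j\ell-S_j}{2F},
\]
so that $|\xi_j|\le\ell/F\le\gamma/2$. The new letters will have means
\[
g_{j,b}=\begin{cases}
m_j+\xi_j+\gamma&\text{if }\ell\le b<\ell+F,\\
m_j+\xi_j-\gamma&\text{if }\ell+F\le b<N.
\end{cases}
\]
These lie in $[-1,\beta-\gamma]$.

We round them by systematic sampling. Let $\tau$ be uniform on $[0,1)$, and put
\[
H_j(b)=\sum_{\ell\le b'<b}\frac{1-g_{j,b'}}2,\qquad
\omega_{j+bk}=1-2\bigl(\lfloor\tau+H_j(b+1)\rfloor-\lfloor\tau+H_j(b)\rfloor\bigr)
\]
for $\ell\le b<N$. Each new letter is $\pm1$ and has mean $g_{j,b}$. Over any interval of values of $b$, the sums of $\omega_{j+bk}$ and of $g_{j,b}$ differ by less than $2$. Moreover
\[
H_j(N)=\frac{N(1-m_j)}2-\frac{\ell-S_j}2
\]
is an integer, so over the full range the two sums agree. Hence $\sum_{b<N}\omega_{j+bk}=Nm_j$ for every $\tau$. By Eqn.~\ref{eq:log},
\[
\sum_{t<Nk}\log(1+\omega_tr_t)=N\,G(r,m)=0.
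\]
Thus each of the finitely many outcomes $\omega$ extends periodically to a loop, with any $u_0>0$. We take $u_0=P(x)\Pr(\omega\mid x)$ and let $\mathcal F$ consist of all these loops. Property (i) is immediate, and (ii) follows from $g_{j,b}\le\beta-\gamma$.

For (iii), write $\alpha_j=\alpha(r_j)$ and $\bar\alpha=\sum_j\alpha_j$. Use Eqn.~\ref{eq:log}, the equation $G(r,m)=0$, and the bound on rounding errors. For $0\le b\le F$, every loop satisfies
\begin{align*}
\log\frac{u_{(\ell+b)k}}{u_{\ell k}}&\le-b\sum_j\alpha_j(\gamma+\xi_j)+2\bar\alpha\le\Bigl(2-\frac{b\gamma}2\Bigr)\bar\alpha,\\
\log\frac{u_{(N-b)k}}{u_{Nk}}&\le-b\sum_j\alpha_j(\gamma-\xi_j)+2\bar\alpha\le\Bigl(2-\frac{b\gamma}2\Bigr)\bar\alpha.
\end{align*}
Within a block of $k$ iterations, a weight grows by a factor of at most $\prod_j(1-r_j)^{-1}$. Summing two geometric series gives $\sum_{\ell k\le t<Nk}u_t\le\frac C2(u_{\ell k}+u_0)$, with $C$ depending only on $r$ and $\gamma$. Since $\sum_{\mathcal F}u_0=\sum_{\mathcal F}u_{\ell k}=1$, this proves (iii).
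\end{proof}

\hypertarget{pf:main}{}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\emph{Step 1: balance is necessary.} Take a cycle with edges $r$ and period $Nk$. For a probability vector $\vec v$ on its points, put
\[
m_j(\vec v)=\frac1N\sum_{b<N}\vec v\cdot\eta_{j+bk}.
\]
Each point regains its weight after $Nk$ iterations. By Eqn.~\ref{eq:log}, this says that $G(r,m(\vec v))=0$ when $\vec v$ is a point mass. As $G$ is affine in $m$, the same holds for all $\vec v$. Each $\eta_t$ takes both signs, so $m_j(\vec v)\in(-1,1)$ when $\vec v$ is positive. Taking $\vec v$ uniform shows that $r$ is balanced below $1$.

Suppose the cycle is tie-free. Then $m_j(\vec w_0)\le r_0$. If equality holds for some $j$, then $\eta_{j+bk}=\eta_0$ for every $b$, and so $m_j(\vec w_1)=0$. For small $\epsilon>0$, the vector $\vec v=(1-\epsilon)\vec w_0+\epsilon\vec w_1$ therefore has $-1<m_j(\vec v)<r_0$ for all $j$. A nearby rational probability vector shows that $r$ is balanced below $r_0$.

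\emph{Step 2: a tie-free edge cycle is an excursion.} Let $P$ be the model given by the $k+1$ iterations $0,\dots,k$ of the cycle. For distinct $s,t\in\{0,\dots,k\}$ it has $e_s(t)\le r_t$, with equality only if $\eta_s=\eta_t$. We must remove these equalities without changing the edges.

For $1\le j\le k$, let $P^{(j)}$ be the product of the restrictions of $P$ to $\{0,\dots,j-1\}$ and to $\{j,\dots,k\}$. For small $\epsilon>0$,
\[
P^*=P+\sum_{j=1}^k\epsilon^j\bigl(P^{(j)}-P\bigr)
\]
is a convex combination of models, and it keeps all the strict inequalities of $P$. Suppose $\eta_s=\eta_t$ with $s\ne t$, and put $a=\min\{s,t\}$. We apply Proposition~\ref{prop:models}(ii). For $j\le a$, the entry $e_s(t)$ is the same in $P^{(j)}$ as in $P$. For $j=a+1$ the cut separates $s$ from $t$, and the entry becomes
\[
\vec w_{a+1}\cdot\eta_s=\vec w_{a+1}\cdot\eta_a=0.
\]
So in $P^*$ this entry is $r_t-r_t\epsilon^{a+1}+O(\epsilon^{a+2})$, which is less than $r_t$ for small $\epsilon$. The restriction of $P^*$ to $\{0,\dots,k-1\}$ now satisfies Eqn.~\ref{eq:exc}.

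\emph{Step 3: from loops to cycles.} Suppose a finite family $\mathcal F$ of loops of period $Nk$ has mass vector $W\one$ with $W>0$. Create one data point for each loop and each $b\in\{0,\dots,N-1\}$. At iteration $t$, give it the sign $\omega_{t+bk}$ and the weight $u_{t+bk}/W$. These weights are periodic, are updated using $r_t$, and sum to $1$ at every iteration. By Eqn.~\ref{eq:id}, $r_t$ is the true edge. So we have a cycle with edges $r$, and
\begin{equation}\label{eq:gap}
W(\vec w_t\cdot\eta_s-r_t)=\sum_{b=0}^{N-1}\sum_{\mathcal F}u_{t+bk}(\omega_{s+bk}-r_t).
\end{equation}

\emph{Step 4: correcting loops.} Let $r$ be balanced below some $\beta$. The weights of a loop can be rescaled, and viewing a loop with a multiple of its period only rescales its mass vector. So the mass vectors of finite families form a convex cone $\mathcal C\subset\mathbb R^k$. We claim that $\one$ is an interior point.

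Take $v$ near $\one$ with $v_0=1$. By Proposition~\ref{prop:models}(iii), there is a positive $P$ on $\{\pm1\}^k$ with $\ip{P}{D_j}=v_j$ for $j<k$ and $\ip{P}{D_k}=1$. Then $\ip{P^{\otimes\ell}}{D_{j+bk}}=v_j$ for $b<\ell$, and $\ip{P^{\otimes\ell}}{D_{\ell k}}=1$. Lemma~\ref{lem:close} gives a family with mass vector $\ell v+O(1)$. Letting $\ell\to\infty$ shows that $v$ lies in the closure of $\mathcal C$. By scaling, this closure contains a neighborhood of $\one$. A convex set in $\mathbb R^k$ has the same interior as its closure, so the claim follows.

In particular $\one\in\mathcal C$, and Step~3 completes the proof of (a).

Next choose a simplex in $\mathcal C$ with $\one$ in its interior. Realize its vertices by families with a common period $N_0k$, and let $C$ be the constant of Lemma~\ref{lem:close}. For a large enough constant $W_0$, the simplex contains $\one-z/W_0$ for all $z\in[0,C]^k$. Therefore $W_0\one-z$ is the mass vector of a family of period $Nk$, for every such $z$ and every multiple $N$ of $N_0$.

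\emph{Step 5: sufficiency in (b).} Let $r$ be an excursion that is balanced below $\beta=r_0$. Take $c$ from Lemma~\ref{lem:repeat}, take $\gamma,C$ from Lemma~\ref{lem:close}, and take $N_0,W_0$ from Step~4. Now choose an even $\ell$ with $\ell\min\{c,\gamma\}>W_0$.

Let $P$ be the model of $(r_t)_{0\le t<\ell k}$ from Lemma~\ref{lem:repeat}. Apply Lemma~\ref{lem:close} to it, with $N$ a multiple of $N_0$. The resulting family $\mathcal F_1$ has mass vector $\ell\one+z$ for some $z\in[0,C]^k$. Add a family $\mathcal F_2$ of period $Nk$ with mass vector $W_0\one-z$. Step~3 turns the union into a cycle with edges $r$.

We show that Eqn.~\ref{eq:gap} is negative whenever $s\not\equiv t\pmod{Nk}$. Its right side is unchanged if we shift both $s$ and $t$ by $k$, so assume $0\le t<k$. For $b<\ell$, let $s'\in[0,Nk)$ be the residue of $s+bk$. Then $s'\ne t+bk$, and Lemma~\ref{lem:close} gives
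\[
\sum_{\mathcal F_1}u_{t+bk}(\omega_{s'}-r_t)\le
\begin{cases}
e_{s'}(t+bk)-r_t\le-c&\text{if }s'<\ell k,\\
r_0-\gamma-r_t\le-\gamma&\text{if }s'\ge\ell k.
\end{cases}
\]
The remaining terms come from $\mathcal F_1$ with $b\ge\ell$ and from $\mathcal F_2$. Their weights total $z_t+(W_0-z_t)=W_0$, and each factor $\omega_{s+bk}-r_t$ is less than $1$. Hence
\[
W(\vec w_t\cdot\eta_s-r_t)\le-\ell\min\{c,\gamma\}+W_0<0,
\]
and the cycle is tie-free.

\emph{Step 6: the last two claims.} The model $P$ is positive, so some point is misclassified at both iterations $0$ and $1$. Thus $\nabla$ fails.

Suppose that $r$ is rational. Keep the dichotomies just constructed, and regard $\vec w_0$ as unknown, with $w_{i,t}=w_{i,0}\prod_{s<t}(1+\eta_{i,s}r_s)^{-1}$. Periodicity holds for every $\vec w_0$. It suffices to require that $\vec w_0>0$, that each $\vec w_t$ sums to $1$, and that $\vec w_t\cdot\eta_s<r_t$ for $s\not\equiv t\pmod{Nk}$. These are finitely many linear equations and strict linear inequalities with rational coefficients. They have a real solution, so they have a rational one. As in \cite{wang}, we replace each point by a number of identical copies proportional to its initial weight. This makes $\vec w_0$ uniform and changes no edge.
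\end{proof}

\hypertarget{pf:uniform}{}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:uniform}}]
Take $\mu$ from Proposition~\ref{prop:mu}, and choose rationals $0<\mu_1<\mu<\mu_2<r_0$. Then
\begin{equation}\label{eq:signs}
G(r,\mu_1\one)<0<G(r,\mu_2\one).
\end{equation}
We may assume that $\delta<\min\{\delta_0,r_0-\mu_2\}$, where $\delta_0$ comes from Lemma~\ref{lem:repeat}.

Let $B>1/\delta$ be a large integer, and put $\mathcal A=\{B,\dots,2B-1\}$. For $j<k$ and $A\in\mathcal A$, choose an integer $d$ of the same parity as $A$ with $|d-r_jA|\le1$. Put $\varrho_j(A)=d/A$. This is within $1/B$ of $r_j$, so $0<d<A$ for large $B$. The numbers $(A\pm d)/2$ are positive integers less than $2B$. Multiplying each by a suitable power of $2$ gives elements $A^\pm\in\mathcal A$, and
\begin{equation}\label{eq:cob}
\log\bigl(1\pm\varrho_j(A)\bigr)\equiv\log A^\pm-\log A\pmod{\mathbb Z\log2}.
\end{equation}

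Fix $i\in\{1,2\}$. For each $j$, consider the Markov chain on $\mathcal A$ that moves from $A$ to $A^\pm$ with probability $\frac{1\pm\mu_i}2$. Its transition probabilities are rational, so it has a rational stationary distribution $\pi_j$. Under $\pi_j$, the expected change of $\log A$ in one step is zero. By Eqn.~\ref{eq:cob},
\begin{equation}\label{eq:stat}
\sum_{A\in\mathcal A}\pi_j(A)\Bigl(\frac{1+\mu_i}2\log\bigl(1+\varrho_j(A)\bigr)+\frac{1-\mu_i}2\log\bigl(1-\varrho_j(A)\bigr)\Bigr)\in\mathbb Q\log2.
\end{equation}

Let $K$ be a common denominator of all the $\pi_j(A)$. Form a list $\rho^{(i)}$ of length $Kk$ by assigning $K\pi_j(A)$ of the positions congruent to $j$ modulo $k$ to the state $A$, and writing $\varrho_j(A)$ in those positions. By Eqn.~\ref{eq:stat},
\[
G(\rho^{(i)},\mu_i\one)=g_i\log2\qquad\text{with }g_i\in\mathbb Q.
\]
Also $G(\rho^{(i)},\mu_i\one)/K=G(r,\mu_i\one)+O(1/B)$, with a constant independent of $K$. So Eqn.~\ref{eq:signs} gives $g_1<0<g_2$ for large $B$.

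Choose positive integers $n_1,n_2$ with $n_1g_1+n_2g_2=0$. Let $\rho$ consist of $n_1$ copies of $\rho^{(1)}$ followed by $n_2$ copies of $\rho^{(2)}$, and let $T$ be its length. Its periodic extension satisfies $|\rho_t-r_t|<\delta$ for all $t$. Use the exponent $\mu_1$ on the first part and $\mu_2$ on the second. Since $\mu_2<r_0-\delta$, this shows that $\rho$ is balanced below $\min_t\rho_t$.

Let $\rho_a$ be a smallest entry. Apply Lemma~\ref{lem:repeat} on $\{a,\dots,a+T\}$, and restrict the model to the first $T$ of these iterations. This shows that $(\rho_a,\dots,\rho_{a+T-1})$ is an excursion. By Theorem~\ref{thm:main}, it is the edge cycle of a tie-free cycle whose weights are rational at every iteration. Start that cycle at the entry $\rho_0$, and duplicate points as in Step~6 to make the starting weights uniform.
\end{proof}

\end{document}
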